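\documentclass[prl,twocolumn,amsmath,amssymb]{revtex4}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{Spectrum and clusters of exponential random distance matrices
at low density: a convexity approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the random matrix with zero row sums and off-diagonal
elements $e^{-r_{ij}/\epsilon}$, where $r_{ij}$ are the distances
between $N$ uniform random points of unit density in a $d$-dimensional
cube. We give a short proof of the low density eigenvalue distribution
found by Amir, Oreg and Imry, with $N\to\infty$ taken before
$\epsilon\to0$. Two applications of Jensen's inequality yield, with
error bounds, the leading term of every moment, and the cumulative
distribution wherever $r=\epsilon\log(2/|\lambda|)$ is small. A second
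argument proves their relation between the cumulative and the mean
cluster mass at fixed $r$. It also shows that the restriction on $r$
can be dropped in one dimension, while in higher dimensions their
formula for the cumulative fails at every fixed $r>0$.
\end{abstract}

\maketitle

Matrices whose elements are functions of the distances between random
points describe vibrations, hopping and relaxation in disordered media
\cite{mpz,review}. In this Letter the function is an exponential, and
we think of the matrix as a network of unit masses joined by springs.
Amir, Oreg and Imry \cite{aoi} found that when the decay length
$\epsilon$ is small compared with the spacing of the points, the
fraction of eigenvalues between $\lambda\in[-2,0)$ and zero is
approximately
\be
C_0(\lambda)=e^{-V_dr^d/2},\qquad r=\epsilon\log\frac{2}{|\lambda|},
\label{C0}
\ee
with $V_d$ the volume of the unit ball. The corresponding density,
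\be
P_0(\lambda)=\frac{dV_d\,\epsilon\,r^{d-1}}{2|\lambda|}\,
e^{-V_dr^d/2},
\label{P0}
\ee
is a $1/|\lambda|$ law with slowly varying corrections. They obtained
it by selecting the dominant diagrams in each moment and then matching
moments, and they cautioned that it may break down at very small
$|\lambda|$.

We derive this law from one inequality, Eq.~(\ref{main}), valid for any
spring network. It confines the spectrum between two explicit lists of
numbers: the individual spring constants, and the total stiffness
attached to each mass. At low density a mass is rarely held by two
stiff springs, so the two bounds nearly coincide. The proof needs no
diagrams, no pairing of the points and no inversion of moments.

Afterwards we turn to the clusters of the renormalization group (RG)
picture of Ref.~\cite{aoi}. This separate argument gives the mean
cluster mass and determines how far Eq.~(\ref{C0}) extends. Its details
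are in the Supplementary Material (SM).

\emph{Model and results.-} Let $x_1,\dots,x_N$, $N\ge2$, be independent
and uniform in a $d$-dimensional cube of volume $N$, so that the length
$r_{nn}$ of Ref.~\cite{aoi} is one. For $0<\epsilon\le1/2$ put
\[
w(y)=e^{-|y|/\epsilon},\quad w_{ij}=w(x_i-x_j),\quad
D_i=\sum_{j\ne i}w_{ij}.
\]
The matrix is $A_{ij}=w_{ij}$ for $i\ne j$, and $A_{ii}=-D_i$. We work
with $L=-A$, for which
\be
u^TLu=\sum_{i<j}w_{ij}\,[u(i)-u(j)]^2\ge0 .
\label{form}
\ee
Brackets denote the average over the points. Let $C(\lambda)$ be the
mean fraction of eigenvalues of $A$ in $[\lambda,0]$, and let
$I_k=\langle\tr A^k\rangle/N$. Constants in $O(\cdot)$ depend only on
$d$, and on $k$ for the moments. A term $o(1)$ vanishes as
$N\to\infty$ with all other parameters fixed.

The main result has two parts. First, for every integer $k\ge1$,
\be
I_k=-(-2)^{k-1}d!\,V_d\,(\epsilon/k)^d+O(\epsilon^{2d})+o(1),
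\label{moments}
\ee
and the $k$th moment of $P_0$ obeys the same formula. Second, for all
$-2\le\lambda<0$,
\be
C(\lambda)=C_0(\lambda)+O(\delta^{3/2})+o(1),\quad
\delta=(r+\epsilon)^d .
\label{cumulative}
\ee
If $\delta$ is small and $\lambda$ stays away from $-2$, then $1-C_0$
is of order $\delta$, so the relative error in $1-C$ is at most of
order $\sqrt\delta$. Equation~(\ref{cumulative}) also shows that $P_0$
gives the weight of any fixed interval with endpoints in $(-2,0)$, with
a relative error that vanishes with $\epsilon$. This is the sense in
which we prove Eq.~(\ref{P0}).

We use two elementary averages. Given $x_1$, the other points are
independent, with density $1/N$ in the cube, and the distance from
$x_1$ to the boundary diverges in probability as $N\to\infty$. Hence
for integrable $g\ge0$
\be
\Big\langle\sum_{j\ne1}g(x_j-x_1)\Big\rangle=\int g+o(1),
\label{sum}
\ee
where the integral is over $\mathbb R^d$. The left side never exceeds
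$\int g$, even when conditioned on $x_1$. If also $g\le1$, the limit
$(1-a/N)^{N-1}\to e^{-a}$ gives
\be
\Big\langle\prod_{j\ne1}[1-g(x_j-x_1)]\Big\rangle=e^{-\int g}+o(1).
\label{product}
\ee

\emph{Derivation of the spectrum.-} For any positive spring constants,
and any convex $f$ on $[0,\infty)$ with $f(0)=0$,
\be
\sum_{i<j}f(2w_{ij})\ \le\ \tr f(L)\ \le\ \frac12\sum_if(2D_i).
\label{main}
\ee

For the left inequality write $L=BB^T$, where $B$ has one column
$\sqrt{w_{ij}}\,(e_i-e_j)$ for each pair $i<j$, and $e_i$ are the
coordinate vectors. The matrix $G=B^TB$ has the same nonzero
eigenvalues as $L$, and its diagonal elements are the numbers
$2w_{ij}$. Jensen's inequality in the eigenbasis of $G$ gives
$f(G_{aa})\le f(G)_{aa}$, and we sum over $a$.

For the right inequality let $u_\alpha$ be a real orthonormal
eigenbasis of $L$, with eigenvalues $\mu_\alpha$, and put
$p_{i\alpha}=\mu_\alpha u_\alpha(i)^2/(2D_i)$. Then
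\[
\sum_i2D_i\,p_{i\alpha}=\mu_\alpha,\quad
\sum_\alpha p_{i\alpha}=\frac12,\quad
\sum_ip_{i\alpha}\le1 .
\]
The first relation is the normalization of $u_\alpha$, and the second
is $L_{ii}=D_i$. For the third, apply Cauchy--Schwarz to row $i$ of the
eigenvalue equation:
\[
\mu_\alpha^2u_\alpha(i)^2\le
D_i\sum_{j\ne i}w_{ij}[u_\alpha(i)-u_\alpha(j)]^2 .
\]
Dividing by $2D_i$ and summing over $i$ gives
$\mu_\alpha\sum_ip_{i\alpha}\le\mu_\alpha$, by Eq.~(\ref{form}). (If
$\mu_\alpha=0$, all $p_{i\alpha}$ vanish.) Jensen's inequality, with
the missing weight placed at zero, now yields
$f(\mu_\alpha)\le\sum_ip_{i\alpha}f(2D_i)$. Summing over $\alpha$
proves Eq.~(\ref{main}).

To obtain the moments take $f(x)=x^k$, and write
$a_k=\int w^k=d!\,V_d(\epsilon/k)^d$. By Eqs.~(\ref{sum}) and
(\ref{main}),
\[
2^{k-1}a_k+o(1)\le(-1)^kI_k\le2^{k-1}\langle D_1^k\rangle .
\]
Expand $D_1^k=(\sum_jw_{1j})^k$. Given $x_1$ the summands are
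independent, so each partition of the $k$ indices into groups of equal
indices, of sizes $k_1,\dots,k_b$, contributes at most
$a_{k_1}\cdots a_{k_b}=O(\epsilon^{bd})$. Thus
$\langle D_1^k\rangle\le a_k+O(\epsilon^{2d})$, which proves
Eq.~(\ref{moments}).

To obtain the cumulative take $f(x)=-\min(x,T)$. Let $n(s)=1-C(-s)$ be
the mean fraction of eigenvalues of $L$ above $s$. Let $v(s)$ be the
volume of the ball on which $2w>s$, so that
$v(s)=V_d[\epsilon\log(2/s)]^d$ for $s\le2$ and $v(s)=0$ beyond. One
point in this ball around $x_1$ makes $2D_1>s$, and by
Eq.~(\ref{product}) such a point exists with probability
$1-e^{-v(s)}+o(1)$. Since $\min(x,T)=\int_0^T\mathbf 1_{x>s}\,ds$,
averaging Eq.~(\ref{main}) gives
\be
\int_0^T\frac{1-e^{-v}}2\,ds+o(1)\le\int_0^Tn\,ds\le
\int_0^T\frac v2\,ds .
\label{integrated}
\ee
The outer integrands differ by at most $v^2/4$.

It remains to remove the integral. Put $t=|\lambda|$. For $T\le2t$, the
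monotonicity of $v$ and the substitution $s=te^{-z}$ give
\be
\int_0^Tv^2ds\le2tV_d^2\!\int_0^\infty\!(r+\epsilon z)^{2d}e^{-z}dz
=O(t\delta^2).
\label{square}
\ee
Let $0<h\le1/2$. For $|s-t|\le ht$ the radius of the ball differs from
$r$ by at most $2h\epsilon$, so $v(s)=v(t)+O(h\delta)$. Subtracting
Eq.~(\ref{integrated}) at $T=t$ and at $T=t\pm ht$, we find that the
mean of $n$ over each of $[t-ht,t]$ and $[t,t+ht]$ equals
\[
v(t)/2+O(h\delta+\delta^2/h)+o(1).
\]
As $n$ is monotone, $n(t)$ lies between these two means. Choose
$h=\sqrt\delta$ and use $v(t)/2=1-C_0(\lambda)+O(\delta^2)$. This
proves Eq.~(\ref{cumulative}) for $\delta\le1/4$, and for larger
$\delta$ it is trivial.

Finally, the mean of $|\lambda|^k$ under $P_0$ is
$\int_0^2ks^{k-1}(1-e^{-v/2})\,ds$. Replacing $1-e^{-v/2}$ by $v/2$
costs $O(\epsilon^{2d})$, by Eq.~(\ref{square}) at $t=2$, and leaves
$\frac12\int(2w)^k=2^{k-1}a_k$. The proof of the main result is
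complete.

Equation~(\ref{integrated}) did not use the exponential form of $w$. It
holds for any positive, integrable, decreasing function of the
distance, and $\int_0^T(1-e^{-v/2})\,ds$ lies between the same two
bounds. This gives, in integrated form, the extension to other decay
laws proposed in Ref.~\cite{aoi}.

Let us compare this derivation with earlier ones. The dominance of
close pairs appears in the low density expansion of M\'ezard, Parisi
and Zee \cite{mpz} and in the nearest-neighbor approximation of
Ref.~\cite{aoi08}. The shortest account we know replaces the matrix by
$2\times2$ blocks \cite{review}. That is an approximation, and making
it exact requires a rule for forming the blocks and control of the
couplings between them. Equation~(\ref{main}) avoids both steps: it is
an equality for disjoint pairs, and an inequality for every network.
Rigorous moment expansions, for Euclidean matrices without the row sum
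constraint, are due to Bordenave \cite{bordenave}.

The two halves of Eq.~(\ref{main}) have their own history. The left one
is the classical Schur--Peierls inequality applied to $G$. The right
one is a weighted, convex-function form of a theorem of Lew \cite{lew},
by which the $k$ largest Laplacian eigenvalues of a graph sum to at
most its $2k$ largest degrees. Lew uses the bounds of Ky Fan and
Gershgorin. Our argument is instead an instance of Jensen's trace
inequality for contractions \cite{jensen}, written out in full.

\emph{Clusters and the RG picture.-} The leading terms of the moments
cannot decide what happens when $r$ is of order one. For example, the
cumulative $1/(1+V_dr^d/2)$ has the same leading moments as $C_0$. In
this regime we follow the idea of Ref.~\cite{aoi} that masses joined by
stiff springs move as one body.

Fix $-2<\lambda<0$, and hence $r>0$, and write $v=V_dr^d$. Join two
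points when their distance is at most $r$, and call the connected
components clusters. Let $K(r)$ be their number, and define the mean
cluster mass by $n_c(\lambda)=N/\langle K(r)\rangle$. Let $\Pi$ be the
orthogonal projection on the vectors that are constant on every
cluster, and $Q$ the projection on the eigenmodes of $A$ with
eigenvalues in $[\lambda,0]$. In Sec.~1 of the SM we prove, for every
$N$, that
\be
\frac{\langle\tr(Q-\Pi)^2\rangle}{N}=O(\eta),\quad
\eta=(1+r)^{d-1}\epsilon\log\frac1\epsilon .
\label{projection}
\ee
In this averaged sense the slow modes span the rigid motions of the
clusters. Any two orthogonal projections satisfy
$\tr Q\Pi\le\min(\tr Q,\tr\Pi)$, and therefore
$|\tr Q-\tr\Pi|\le\tr(Q-\Pi)^2$. It follows that
\be
C(\lambda)=1/n_c(\lambda)+O(\eta).
\label{nc}
\ee

Call a point a \emph{left end} if no point within distance $r$ of it
has a smaller first coordinate. This asks for an empty half-ball, so by
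Eq.~(\ref{product}) the mean fraction of left ends tends to $e^{-v/2}$,
which is exactly $C_0$. Every cluster contains a left end. In the other
direction, every isolated point is a cluster, and joining a pair lowers
the number of clusters by at most one. Up to $o(1)$ we thus have
\be
\max\{e^{-v},\,1-v/2\}\le1/n_c\le e^{-v/2}.
\label{ncbounds}
\ee
At fixed $r$, Eqs.~(\ref{nc}) and (\ref{ncbounds}) give $n_cC\to1$ as
$N\to\infty$ and then $\epsilon\to0$. This is the relation
$n_c\sim1/C$ of Ref.~\cite{aoi}. For small $r$, Eq.~(\ref{ncbounds})
also gives its explicit form, $1/n_c=C_0+O(v^2)+o(1)$.

On a line each cluster has exactly one left end. Hence for $d=1$ and
all $-2<\lambda<0$,
\be
C(\lambda)=|\lambda/2|^{\epsilon}
+O\big(\epsilon\log\tfrac1\epsilon\big)+o(1),
\label{oned}
\ee
which is Eq.~(\ref{C0}) with no restriction on $r$. For $d\ge2$ a
cluster can have several left ends, and Sec.~2 of the SM shows that
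\be
C(\lambda)\le C_0(\lambda)-20^{-2d}v^2e^{-2^dv}+O(\eta)+o(1).
\label{gap}
\ee
At any fixed $r>0$ this deficit survives as $\epsilon\to0$. In $d\ge2$,
then, the restriction to small $r$ belongs to the formula itself, and
no proof can remove it.

The link between exponential couplings and percolation goes back to
Ref.~\cite{ahl}. Read \cite{read} described the eigenmodes of a fixed
finite network by merging clusters in the limit of infinite disorder.
Equation~(\ref{projection}) is a version of that picture with an error
uniform in $N$. For the present model, percolation was used in
Ref.~\cite{prx} to study the lowest modes, and departures from
Eq.~(\ref{C0}) at small $|\lambda|$ were seen numerically in $d=2$
\cite{cohen}.

Equation~(\ref{projection}) concerns spectral subspaces. It does not
prove localization of individual eigenvectors at fixed $\epsilon$ as
$N\to\infty$, which Ref.~\cite{aoi} infers from the RG. Likewise, the
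error in Eq.~(\ref{oned}) is absolute, and does not determine the
exponent as $\lambda\to0$ at fixed $\epsilon$ \cite{alexander}.

\emph{Implications for relaxation.-} A particle hopping with rates
$w_{ij}$ is found at its starting site at time $\tau$ with mean
probability $\hat P(\tau)=\langle\tr e^{\tau A}\rangle/N$. Take
$f(x)=e^{-\tau x}-1$ in Eq.~(\ref{main}). Equations (\ref{sum}) and
(\ref{product}) give, for all $\tau>0$,
\be
1-\frac\psi2\le\hat P(\tau)\le\frac{1+e^{-\psi}}2+o(1),
\ee
where
\[
\psi=\int(1-e^{-2\tau w})
=V_d\epsilon^d\int_0^{2\tau}\Big(\log\frac{2\tau}z\Big)^de^{-z}dz .
\]
The two bounds differ by at most $\psi^2/4+o(1)$. For $\tau\ge1$,
extending the last integral to infinity changes $\psi$ by
$O(\epsilon^de^{-2\tau})$ and turns it into a polynomial of degree $d$
in $\log\tau$. This establishes the logarithmic relaxation announced in
Ref.~\cite{aoi}, in the window $\tau\gg1$, $\epsilon\log\tau\ll1$.

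\emph{Summary.-} The convexity bound (\ref{main}) gives the low density
moments, Eq.~(\ref{moments}), and the eigenvalue distribution at small
$r$, Eq.~(\ref{cumulative}), in every dimension. At fixed $r$ and
$\epsilon\to0$ the cumulative is the number of clusters per point,
whereas Eq.~(\ref{C0}) is the number of left ends per point. The two
agree in one dimension. In higher dimensions they agree to first order
in $r^d$, and the second is strictly larger.

\section*{Supplementary Material}

\section*{1. Comparison of the slow modes with the clusters}

We prove Eq.~(\ref{projection}). Put $t=|\lambda|=2e^{-r/\epsilon}$.
Since $\tr\Pi=K(r)$,
\be
\tr(Q-\Pi)^2=2\tr[\Pi(1-Q)]+[\tr Q-K(r)].
\label{split}
\ee
It suffices to bound the average of each term from above by $O(N\eta)$.

For the first term use $1-Q\le L/t$. The vector $\Pi(e_i-e_j)$ vanishes
if $|x_i-x_j|\le r$, and always has squared norm at most $2$. Since
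$\tr\Pi L=\sum_{i<j}w_{ij}\|\Pi(e_i-e_j)\|^2$, the bound following
Eq.~(\ref{sum}) gives
\begin{align*}
\frac{\langle\tr[\Pi(1-Q)]\rangle}N
&\le\frac1t\int_{|y|>r}w(y)\,dy\\
&=\frac{dV_d\epsilon}2\int_0^\infty(r+\epsilon z)^{d-1}e^{-z}dz,
\end{align*}
which is $O(\eta)$.

For the second term we bound the diagonal of $Q$ by the spectral
embedding method of Lyons and Oveis Gharan \cite{lyons}. Put
\[
M=\lceil1/\epsilon\rceil,\qquad r'=r-\epsilon\log(2M^2),
\]
so that springs of length at most $r'$ have stiffness at least $M^2t$.
Consider the clusters formed by these springs; if $r'<0$ they are
single points. Fix $i$, let $m_i$ be the size of its cluster, and set
$m=\min(m_i,M)$. Choose a connected set $S$ of $m$ points of this
cluster that contains $i$.

Let $u=Qe_i$ and $q=Q_{ii}$. Then $u(i)=\|u\|^2=q$ and $u^TLu\le tq$.
By Eq.~(\ref{form}), the squared differences of $u$ across the springs
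of length at most $r'$ sum to at most $q/M^2$. Some $j\in S$ has
$u(j)^2\le q/m$, and a path of fewer than $m$ such springs joins it to
$i$. Cauchy--Schwarz along the path gives
\[
q=u(i)\le\sqrt{q/m}+\sqrt{mq}/M ,
\]
and therefore
\[
Q_{ii}\le\frac1m+\frac2M+\frac m{M^2}\le\frac1{m_i}+\frac4M .
\]
Summing over $i$ yields $\tr Q\le K(r')+4\epsilon N$.

The difference $K(r')-K(r)$ is at most the number of pairs whose
distance lies in $(r',r]$. The mean of that number is at most
$\frac N2dV_dr^{d-1}(r-r')=O(N\eta)$. Thus
$\langle\tr Q-K(r)\rangle\le O(N\eta)$, and Eq.~(\ref{split}) gives
Eq.~(\ref{projection}).

\section*{2. Clusters with two left ends}

Counting clusters by their leftmost points is a standard device for
random geometric graphs \cite{penrose}. Here we show that for $d\ge2$
the left ends overcount them.

Call $x_i$ a fork if the ball of radius $2r$ around it contains exactly
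two other points, one within $r/20$ of each of the positions
\[
x_i+r\,(-\tfrac35,\pm\tfrac35,0,\dots,0).
\]
These two points lie to the left of $x_i$, within $0.9r$ of it, and at
least $1.1r$ from each other. The three points therefore form a cluster
with two left ends. Different forks lie in different clusters, since a
fork is the rightmost point of its cluster. Hence $K(r)$ is at most the
number of left ends minus the number of forks.

If $x_i$ is farther than $2r$ from the boundary, it is a fork with
probability
\[
(N-1)(N-2)\Big(\frac{v}{20^dN}\Big)^2\Big(1-\frac{2^dv}N\Big)^{N-3},
\]
which tends to $20^{-2d}v^2e^{-2^dv}$. It follows that
\[
1/n_c\le e^{-v/2}-20^{-2d}v^2e^{-2^dv}+o(1).
\]
Together with Eq.~(\ref{nc}), this proves Eq.~(\ref{gap}).

\end{document}
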